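# Proximal Gradient Dynamics for Single-Output Matrix Factorization: Exact Worst-Case Rates and Condition Number Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter concerns the proximal gradient dynamics for two-factor matrix factorization with a nuclear norm penalty on each factor. Gokhale, Davydov and Bullo asked whether the cost decays exponentially along these dynamics. We show that it need not, even at a global minimizer. We then find the exact worst-case decay exponent for problems with a single output column, at every hidden width and step parameter. With $n$ features, the slowest rate is $t^{-(2n+1)/(2n-1)}$. For $n\ge2$, the slowest rate of convergence to the optimal value is $t^{-n/(n-1)}$. We also find the exponent under any bound $\kappa$ on the condition number of the data matrix. It is a step function of $\kappa$, with jumps determined by zeros of Jacobi polynomials. In particular, for one output and $n\ge 2$, convergence to the optimal value is always exponential if and only if $\kappa<3+\sqrt{10}$. Finally, we show that with two outputs it can be polynomial for every $\kappa>1$.

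## I. Introduction

Regularized factorizations are a standard way to fit low-rank linear models. Their cost is the sum of a smooth nonconvex loss and a nonsmooth convex penalty, so the proximal gradient dynamics are a natural continuous-time solver. Gokhale, Davydov and Bullo [1] proved that the cost is nonincreasing along these dynamics for every step parameter. They also proved exponential decay under a proximal Polyak–Łojasiewicz (PL) condition. Among their applications is the problem

$$
\min_{W_1,W_2}\ F(W_1,W_2)=\tfrac12\|Y-XW_1W_2\|^2+\lambda\|W_1\|_*+\lambda\|W_2\|_*, \tag{1}
$$

for which they left exponential decay as an open question [1, Example #2].

In least squares, the conditioning of $X$ affects only the constant in an exponential rate. We show that in (1), with one output, it sets the exponent of a polynomial worst-case rate.

*Related Work:* The dynamics were studied for convex problems in [2], [3]. For nonconvex problems, Boţ and Csetnek [4] bound the rate in terms of a Łojasiewicz exponent, under a restriction on the step parameter. For convex nuclear norm regularization, Zhou and So [5] show that a Lipschitzian error bound can fail. For unregularized factorization, sharp worst-case exponents are computed in [6], [7], and they depend only on the depth.

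Problem (1) is a partial minimization of the loss of a four-layer linear network with weight decay. The closest result we know is that of Chen, Jiang and Wang [8] for such networks, of any depth, with $X=I$. Under a width assumption, they prove an error bound at all critical points except at explicit exceptional regularization parameters, where it fails. Their exceptional case is the analogue of the first step, $k=1$, of our classification. Reductions of scalar-output networks with general data to one variable appear in [9], [10]. We use a reduction of this kind and ask how degenerate the reduced function can be.

*Contributions:* Our main results concern one output column. Theorem 3 shows that every trajectory converges and that its rate is governed by an integer, the order of the limit. Theorem 5 determines which orders occur for given dimension and condition number, treating saddles of odd order, local minimizers and global minimizers separately. Its proof identifies stationary points with quadrature rules for one fixed Jacobi weight. Corollary 8 gives the resulting sharp rates. When the dimension is unrestricted, the worst exponent is $1+\Theta(\kappa^{-1/2})$. These are worst-case statements: for fixed data, slow decay occurs at only finitely many $\lambda$ (Corollary 4).

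Section II sets up the problem, Section III relates rates to orders, and Section IV classifies the orders. Section V gives examples, including one with several outputs.

## II. Problem Formulation and Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For $X\neq0$, $\operatorname{cond}(X)$ is the ratio of the largest to the smallest nonzero singular value. Positive constants $c,C$ may change from line to line. They may depend on the instance, on the step parameter and, in decay rates, on the trajectory. The relation $a\asymp b$ means $cb\le a\le Cb$. All rates refer to $t\to\infty$.

In (1), we take $0\ne X\in\mathbb R^{N\times n}$, $Y\in\mathbb R^{N\times m}$, $W_1\in\mathbb R^{n\times h}$, $W_2\in\mathbb R^{h\times m}$ and $\lambda>0$. **We assume $m=1$ unless stated otherwise.** Put $x=(W_1,W_2)$, let $f$ be the squared loss, and let $g=F-f$. For a step parameter $\alpha>0$, the proximal gradient dynamics are

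$$
\dot x=-x+z(x),\qquad z(x)=\operatorname{prox}_{\alpha g}\bigl(x-\alpha\nabla f(x)\bigr). \tag{2}
$$

The proximal map soft-thresholds the singular values of each factor at level $\alpha\lambda$. The equilibria of (2) are the stationary points, that is, the points with $0\in\partial F(x)=\nabla f(x)+\partial g(x)$.

### A. Dissipation

Writing $z=z(x)$, define

$$
\Delta(x)=\langle\nabla f(x),x-z\rangle+g(x)-g(z).
$$

The next lemma is proved in the Appendix. The inequalities (3) are from [1].

**Lemma 1 (Dissipation).** *For any $m$, trajectories of (2) exist for all $t\ge0$, are bounded, and satisfy*

$$
\tfrac{d}{dt}F\le-\Delta\le-\alpha^{-1}\|x-z\|^2\quad\text{for almost every }t. \tag{3}
$$

*The second inequality holds at every point $x$. On bounded sets,*

$$
|F(x)-F(z)|\le C\Delta(x),\qquad \operatorname{dist}(0,\partial F(z))\le C\sqrt{\Delta(x)}. \tag{4}
$$

By (3) and the Cauchy–Schwarz inequality, for $t\le t'$,

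$$
\|x(t')-x(t)\|^2\le\alpha\,(t'-t)\bigl(F(x(t))-F(x(t'))\bigr). \tag{5}
$$

### B. Stationary points and their order

Let $D=X^\top X$ and $b=X^\top Y$. For $\nu>0$, put

$$
r(\nu)=\|(D+\nu I)^{-1}b\|,\qquad \chi(\nu)=r(\nu)^2-(\lambda/\nu)^{4/3}.
$$

The function $\chi$ has finitely many roots, because $\nu^4r(\nu)^6-\lambda^4$ is a nonzero rational function. Let $\mathcal M$ be the manifold of pairs in which both factors have rank one. The next lemma is also proved in the Appendix.

**Lemma 2 (Normal form).** *The stationary points are the origin and the points*

$$
x^\star=\bigl(\|w\|^{-1/2}wq^\top,\ \|w\|^{1/2}q\bigr),\qquad w=(D+\nu_\star I)^{-1}b,
$$

*where $\chi(\nu_\star)=0$ and $q\in\mathbb R^h$ is a unit vector. If the root $\nu_\star$ has multiplicity $p-1$, then $\mathcal M$ has smooth local coordinates $(s,\xi,q)$, with $(s,\xi)=0$ at $x^\star$, in which*

$$
F-F(x^\star)=\varepsilon s^p+\|\xi\|^2,\qquad \varepsilon=\pm1. \tag{6}
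$$

*For odd $p$ one may take $\varepsilon=1$. For even $p$, we have $\varepsilon=1$ exactly when $\chi$ changes sign from negative to positive at $\nu_\star$.*

**Definition 1 (Order and orbit).** The integer $p\ge2$ is the *order* of $x^\star$. The origin is assigned order 2. The stationary points that share the root $\nu_\star$ form the *orbit* of $x^\star$.

### C. Quadrature rules and thresholds

Put $\tau(u)=(1-u)/u$. Let $\mu$ be the probability measure on $(0,1)$ with density proportional to $\tau(u)^{-1/3}$. Let $\hat\mu=u^{-1}\mu$, which has total mass 3.

**Definition 2 (Rule and spread).** A *rule* $\omega$ is a probability measure supported on finitely many *nodes* $u_i\in(0,1)$. The *spread* of the nodes is $\bigl(\max_i\tau(u_i)/\min_i\tau(u_i)\bigr)^{1/2}$. The *errors* of the rule are $E_j=\int u^j\,d(\omega-\mu)$ for $j\ge-1$.

We use the following classical facts [11, §1.4]. Let $\sigma$ be a finite positive measure on $[0,1]$ with infinite support. There is a unique positive measure $\gamma_k[\sigma]$ with $k$ atoms that has the same moments as $\sigma$ up to degree $2k-1$. This is the Gauss quadrature of $\sigma$. Its nodes are the zeros of the $k$th orthogonal polynomial. They lie in $(0,1)$, interlace for consecutive $k$, and depend continuously on the moments. There is $c>0$ such that each $\phi\in C^{2k}[0,1]$ satisfies

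$$
\int\phi\,d(\sigma-\gamma_k[\sigma])=c\,\phi^{(2k)}(\bar u)\quad\text{for some }\bar u\in[0,1]. \tag{7}
$$

**Definition 3 (Thresholds).** The numbers $\kappa_k$ and $\hat\kappa_k$ are the spreads of the nodes of $\gamma_k[\mu]$ and $\gamma_k[\hat\mu]$, respectively.

Both sequences increase strictly from $\kappa_1=\hat\kappa_1=1$. By Rodrigues' formula for Jacobi polynomials, the values of $\tau$ at the nodes are the roots of

$$
\sum_{j=0}^k\binom{k+a}{j}\binom{k-1/3}{k-j}(-\tau)^j,
$$

with $a=1/3$ for $\mu$ and $a=-2/3$ for $\hat\mu$. For $k=2$, these polynomials are proportional to $14\tau^2-35\tau+5$ and $2\tau^2-20\tau+5$. Hence

$$
\kappa_2=\tfrac14\bigl(\sqrt{70}+\sqrt{54}\bigr)\approx3.93,\qquad \hat\kappa_2=3+\sqrt{10}\approx6.16.
$$

The next values are $\kappa_3\approx8.35$ and $\hat\kappa_3\approx14.78$.

## III. Global Convergence and the Rate of Decay

A Łojasiewicz inequality bounds the cost gap only from above. We also need a lower bound along trajectories.

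**Theorem 3 (The order determines the rate).** *Let $m=1$ and $\alpha>0$. Every trajectory of (2) converges to a stationary point. For a stationary point $x^\star$ of order $p$, put $V=F-F(x^\star)$.*

*(i) If $p=2$, then $V$ decays exponentially along every trajectory converging to $x^\star$.*

*(ii) If $p\ge3$, then along each such trajectory either $V$ decays exponentially or*

$$
V(x(t))\asymp t^{-p/(p-2)}. \tag{8}
$$

*The initial conditions that lead to the orbit of $x^\star$ with exponential decay form a Lebesgue null set.*

*(iii) Suppose that $p\ge3$, and that $p$ is odd or $x^\star$ is a local minimizer. Then (8) holds for a nonempty open set of initial conditions.*

*Proof.* Near the origin $z(x)=0$, so $\dot x=-x$. A trajectory that accumulates at the origin therefore converges to it exponentially, and so does its cost. We now consider $x^\star\ne0$.

*Step 1: Local inequalities.* The proof of Lemma 2 gives $\nabla_{W_i}f(x^\star)=-\lambda W_i^\star/\|W_i^\star\|$. Thus each block of $x^\star-\alpha\nabla f(x^\star)$ has rank one, with singular value larger than $\alpha\lambda$. It follows that near $x^\star$ the map $z$ is smooth and takes values in $\mathcal M$.

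Let $\pi(x)\in\mathcal M$ be obtained by replacing $W_1$ with its best rank-one approximation $\bar W_1$. This map is smooth near $x^\star$, and we extend the coordinate $s$ by $s(x)=s(\pi(x))$. We have $g(x)-g(\pi(x))=\lambda\|W_1-\bar W_1\|_*$. Since $\langle\bar W_1,W_1-\bar W_1\rangle=0$, as $x\to x^\star$ we also have

$$
f(x)-f(\pi(x))=\bigl\langle-\lambda\bar W_1/\|\bar W_1\|+o(1),\,W_1-\bar W_1\bigr\rangle=o(\|W_1-\bar W_1\|).
$$

Hence $V(x)\ge V(\pi(x))\ge\varepsilon s(x)^p$ near $x^\star$. In particular, $x^\star$ is a local minimizer exactly when $p$ is even and $\varepsilon=1$.

The gradient of $F|_{\mathcal M}$ at $z$ is the tangential part of any element of $\partial F(z)$. Therefore (3), (4) and (6) give

$$
|s(z)|^{p-1}+\|\xi(z)\|+|s(x)-s(z)|\le C\sqrt\Delta.
$$

Consequently $|s(x)|^{p-1}\le C\sqrt\Delta$ and $|s(x)^p-s(z)^p|\le C\Delta$. Combining these with $|V(x)-V(z)|\le C\Delta$, we obtain, on an open ball $\mathcal U$ around $x^\star$,

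$$
0\le V-\varepsilon s^p\le C\Delta,\qquad |V|^{2-2/p}\le C\Delta. \tag{9}
$$

*Step 2: Convergence and upper bounds.* We apply Łojasiewicz's classical argument. While a trajectory lies in $\mathcal U$ and $V>0$, (3) and (9) give

$$
\dot V\le-cV^{2-2/p},\qquad \|\dot x\|\le-C\tfrac d{dt}V^{1/p}. \tag{10}
$$

Every trajectory is bounded and has $\int_0^\infty\Delta\,dt<\infty$, so it has a stationary cluster point. Take this point as $x^\star$. Then $V$ decreases to zero. If $V$ reaches zero, the trajectory stops, by (5). Otherwise, the length bound in (10) eventually traps it in $\mathcal U$ and makes it converge. The first inequality in (10) gives exponential decay for $p=2$, and $V=O(t^{-p/(p-2)})$ for $p\ge3$.

*Step 3: The slow region.* Let $p\ge3$ and define

$$
\mathcal K=\{x\in\mathcal U: V<2\varepsilon s^p\}.
$$

On $\mathcal U\setminus\mathcal K$ we have $V\le2(V-\varepsilon s^p)\le C\Delta$. So the cost decays exponentially along any trajectory that converges to $x^\star$ and eventually avoids $\mathcal K$.

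On $\mathcal K$ we have $0<|s|^p\le V<2|s|^p$. For a trajectory in $\mathcal K$, (5) then gives

$$
|s(t')-s(t)|\le C\sqrt{t'-t}\;|s(t)|^{p/2},\qquad t\le t'. \tag{11}
$$

We claim that, if $\mathcal U$ is small, a trajectory cannot leave $\mathcal K$ while it remains in $\mathcal U$. Suppose it first leaves at time $t_1$, so that $V(t_1)=2|s(t_1)|^p$. If $s(t_1)=0$, then (11) gives $1\le C\sqrt{t_1-t}\,|s(t)|^{p/2-1}$, which fails as $t\uparrow t_1$. Thus $s(t_1)\ne0$, and near $t_1$ we have $|s|^p\le2(V-\varepsilon s^p)\le C\Delta$. Hence

$$
\tfrac d{dt}(V-2\varepsilon s^p)\le-\Delta+C|s|^{p-1}\sqrt\Delta\le-\bigl(1-C|s|^{p/2-1}\bigr)\Delta\le0.
$$

The negative quantity $V-2\varepsilon s^p$ therefore cannot reach zero at $t_1$. This proves the claim.

Now suppose that $x(t_0)\in\mathcal K$ and that the trajectory stays in $\mathcal U$ afterwards. By (10), $V=O(t^{-p/(p-2)})$, so $s\to0$. For each large $t'$, choose $t\in[t_0,t']$ with $|s(t)|=2|s(t')|$. Then (11) gives $|s(t')|^{p-2}\ge c/t'$. Since $V\ge|s|^p$, we obtain (8). This proves the dichotomy in (ii).

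*Step 4: An open set of slow trajectories.* Under the hypotheses of (iii), we have $\varepsilon=1$. By (6), the open set $\mathcal K$ contains points arbitrarily close to $x^\star$. A trajectory starting at such a point has $V>0$ as long as it lies in $\mathcal U$. If it starts close enough to $x^\star$, the length bound in (10) keeps it in $\mathcal U$. Step 3 then gives (8).

*Step 5: Fast trajectories are exceptional.* If $V$ decays exponentially, then (5), applied on unit intervals, shows that $x(t)\to x^\star$ exponentially. By the stable manifold theorem [12, Ch. IX], such a trajectory eventually lies in a local manifold $\mathcal S$. Its dimension is the number of eigenvalues with negative real part of the Jacobian of (2) at $x^\star$.

On the $h$-dimensional manifold $\{\xi=0\}$, equation (16) in the Appendix gives $\|z(x)-x\|=O(|s|^{p-1})=O(s^2)$. So the Jacobian has a kernel of dimension at least $h$, and $\mathcal S$ has codimension at least $h$.

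The dynamics commute with the orthogonal symmetries $(W_1,W_2)\mapsto(W_1O^\top,OW_2)$. The stable manifolds along the orbit are thus copies of $\mathcal S$, which locally depend smoothly on the $h-1$ parameters of $q$. Their union is null. Its preimages under the integer-time flow maps are also null, since these maps have locally Lipschitz inverses. ∎

**Corollary 4 (Exceptional regularization parameters).** *Let $m=1$, and fix data with $X^\top Y\ne0$. The set of $\lambda>0$ for which the cost converges nonexponentially along some trajectory is finite and nonempty.*

*Proof.* The function $\Lambda(\nu)=\nu^{4/3}r(\nu)^2$ is positive. It tends to zero at $0$ and at $\infty$, because $b\in\operatorname{range}D$. A point of order at least 3 exists exactly when $\lambda^{4/3}$ is a critical value of $\Lambda$. There are finitely many such values, since $\Lambda^3$ is a nonconstant rational function. If $\lambda^{4/3}=\max\Lambda$, then $\chi$ has a root of even multiplicity. The corresponding order is odd, so Theorem 3(iii) applies. ∎

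## IV. Worst-Case Decay of the Cost

Fix any $h\ge1$ and $\lambda>0$. For $1\le\kappa\le\infty$, let $\mathcal P(n,\kappa)$ be the class of instances of (1) with one output, $n$ features, any number $N$ of samples, and $\operatorname{cond}(X)\le\kappa$.

**Theorem 5 (Attainable orders).** *Some instance in $\mathcal P(n,\kappa)$ has*

*(i) a stationary point of order $2k+1\ge3$ if and only if $k\le n$ and $\kappa\ge\kappa_k$;*

*(ii) a local minimizer of order $2k\ge4$ if and only if $k\le n$ and $\kappa>\kappa_k$;*

*(iii) a global minimizer of order $2k\ge4$ if and only if $k\le n$ and $\kappa\ge\hat\kappa_k$.*

*The conditions in (ii) are necessary for any stationary point of order $2k\ge 4$. If $\kappa>\hat\kappa_k$ in (iii), the instance can be chosen so that all its global minimizers have order $2k$.*

The proof uses two lemmas. The first attaches a rule to each nonzero stationary point $x^\star$. Let $b_1,\dots,b_\ell$ be the nonzero components of $b$ in the eigenspaces of $D$, with eigenvalues $d_i>0$. Put $r_\star=r(\nu_\star)$. The *rule of $x^\star$* has nodes and weights

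$$
u_i=\frac{\nu_\star}{d_i+\nu_\star},\qquad \omega_i=\frac{\|b_i\|^2}{(d_i+\nu_\star)^2r_\star^2}.
$$

Since $\tau(u_i)=d_i/\nu_\star$, this rule has at most $n$ nodes and spread at most $\operatorname{cond}(X)$.

We also need the Möbius maps

$$
T_\zeta(v)=\frac{(1+\zeta)v}{1+v\zeta},\qquad \zeta>-1.
$$

They are increasing bijections of $(0,1)$. They satisfy $\tau(T_\zeta v)=\tau(v)/(1+\zeta)$, so they preserve spreads. Under the substitution $u=T_\zeta v$,

$$
d\mu(u)=(1+\zeta)^{4/3}(1+v\zeta)^{-2}\,d\mu(v). \tag{12}
$$

**Lemma 6 (Stationary points as quadrature rules).** *Let $\omega$ be the rule of $x^\star$, and put $\Gamma(\zeta)=\int\frac{\zeta}{1+u\zeta}\,d(\omega-\mu)$ for $\zeta>-1$.*

*(i) The point $x^\star$ has order $p$ if and only if $E_0=\dots=E_{p-2}=0\ne E_{p-1}$. It is then a local minimizer if and only if $p$ is even and $E_{p-1}<0$.*

*(ii) If $x^\star$ is a global minimizer, then $E_{-1}\ge0$.*

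*(iii) If $\Gamma\ge0$, then $x^\star$ is a global minimizer. If also $E_{-1}>0$ and $\Gamma(\zeta)>0$ for $\zeta\ne0$, its orbit contains all global minimizers.*

*(iv) Every rule with at most $n$ nodes arises from an instance in which $X$ is invertible of size $n$ and $\operatorname{cond}(X)$ equals the spread.*

*Proof.* Integrating (12) gives $\int(1+u\zeta)^{-2}d\mu=(1+\zeta)^{-4/3}$. Since $r_\star^2=(\lambda/\nu_\star)^{4/3}$, we obtain

$$
\chi\bigl(\nu_\star(1+\zeta)\bigr)=r_\star^2\int\frac{d(\omega-\mu)}{(1+u\zeta)^2}. \tag{13}
$$

For $|\zeta|<1$, the right side equals $r_\star^2\sum_{j\ge0}(j+1)E_j(-\zeta)^j$. Lemma 2 and Step 1 of Theorem 3 now give (i).

At a stationary point with root $\nu$, we have $w^\top Dw=b^\top w-\nu r^2$ and $g=2\lambda r^{1/2}=2\nu r^2$. Its value of $F-F(0)$ is therefore

$$
\Phi(\nu)=\tfrac32\lambda^{4/3}\nu^{-1/3}-\tfrac12b^\top(D+\nu I)^{-1}b.
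$$

Regard $\Phi$ as a function on $(0,\infty)$. Then $\Phi'=\chi/2$, and (13) gives

$$
\Phi\bigl(\nu_\star(1+\zeta)\bigr)-\Phi(\nu_\star)=\tfrac12\nu_\star r_\star^2\,\Gamma(\zeta).
$$

As $\zeta\to\infty$, we have $\Phi\to0$ and $\Gamma\to E_{-1}$. Hence $F(0)-F(x^\star)=\frac12\nu_\star r_\star^2E_{-1}$, which proves (ii). These two identities compare $x^\star$ with every stationary point. Global minimizers exist and are stationary, so (iii) follows.

For (iv), given a rule with $\ell$ nodes, take $X=\operatorname{diag}(\sqrt{d_i})$ with

$$
d_i=\lambda\tau(u_i),\qquad Y_i=(d_i+\lambda)\sqrt{\omega_i/d_i}\qquad(i\le\ell).
$$

For $\ell<i\le n$, set $d_i=d_1$ and $Y_i=0$. Then $r(\lambda)=1$, so $\nu_\star=\lambda$ is a root of $\chi$, and its rule is the given one. ∎

It is classical that a positive quadrature exact to degree $2k-1$ extends at least as far as the $k$ Gauss nodes. The second lemma shows that degree $2k-2$ already forces the Gauss spread. It combines the symmetry (12) with the sign-change argument of Karlin and Novikoff [13].

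**Lemma 7 (Minimal spread).** *Let $k\ge2$, and let $\omega$ be a rule with $E_0=\dots=E_{2k-2}=0$. Then:*

*(i) $\omega$ has at least $k$ nodes;*

*(ii) either $\omega=\gamma_k[\mu]$, or its spread exceeds $\kappa_k$;*

*(iii) if $E_{-1}\ge0$, its spread is at least $\hat\kappa_k$.*

*Proof.* With fewer than $k$ nodes, $\prod_i(u-u_i)^2$ would have degree at most $2k-2$, zero $\omega$-integral and positive $\mu$-integral. This proves (i).

Let $v_1<\dots<v_k$ be the nodes of $\gamma_k[\mu]$ in case (ii), and of $\gamma_k[\hat\mu]$ in case (iii). Assume that the spread of $\omega$ is at most that of the $v_i$. Choose $\zeta$ so that $T_\zeta v_1$ is the smallest node of $\omega$. All nodes then lie in $[T_\zeta v_1,T_\zeta v_k]$. Define

$$
R(v)=(v-v_1)(v_k-v)\prod_{1<i<k}(v-v_i)^2,\qquad P(T_\zeta v)=\frac{R(v)}{(1+v\zeta)^{2k-2}}.
$$

Both $1/(1+v\zeta)$ and $v/(1+v\zeta)$ are affine functions of $T_\zeta v$. So $P$ is a polynomial of degree at most $2k-2$, and it is nonnegative at the nodes of $\omega$.

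The function $\phi(v)=(1+v\zeta)^{-2k}$ is convex. Let $L$ be the affine function that agrees with $\phi$ at $v_1$ and $v_k$. Then $R\,(\phi-L)\le0$ on $(0,1)$. By the hypothesis on $\omega$ and by (12),

$$
0\le\int P\,d\omega=\int P\,d\mu=(1+\zeta)^{4/3}\!\int R\phi\,d\mu\le(1+\zeta)^{4/3}\!\int RL\,d\mu. \tag{14}
$$

By (i), equality in the first inequality forces the nodes of $\omega$ to be exactly the points $T_\zeta v_i$. Equality in the last inequality forces $\zeta=0$, since $\phi$ is otherwise strictly convex.

In case (ii), $RL$ has degree at most $2k-1$ and vanishes at the Gauss nodes of $\mu$. Thus $\int RL\,d\mu=0$, and equality holds throughout (14). So $\omega$ has the Gauss nodes. Its first $k$ moments determine its weights, and hence $\omega=\gamma_k[\mu]$.

In case (iii), let $S(u)=(u-v_1)\prod_{i>1}(u-v_i)^2$. We have $\int S\,d\hat\mu=0$ and $S(0)<0$, so

$$
\int u^{-1}S\,d\omega=\int S\,d\hat\mu+S(0)E_{-1}\le0.
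$$

On $(v_1,1)$, the polynomial $S$ is nonnegative and has only $k-1$ zeros. By (i), some node of $\omega$ is therefore at most $v_1$. This means that $\zeta\le0$, so $L$ has slope $a\ge0$.

The polynomial $vL(v)-a(v-v_1)(v-v_k)$ is affine. Its product with $R$ therefore has zero $\hat\mu$-integral, and

$$
\int RL\,d\mu=\int vRL\,d\hat\mu=-a\int\prod_{i=1}^k(v-v_i)^2\,d\hat\mu\le0.
$$

Again equality holds throughout (14). Thus a spread that is at most $\hat\kappa_k$ must equal $\hat\kappa_k$. ∎

*Proof of Theorem 5.* We begin with necessity, which is trivial for $k=1$. Let $k\ge2$. By Lemma 6(i), the rule of a point of order $2k$ or $2k+1$ satisfies the hypothesis of Lemma 7. Hence $k\le n$ and $\kappa\ge\kappa_k$. If the order is $2k$, then $E_{2k-1}\ne0$. The rule is then not $\gamma_k[\mu]$, so $\kappa>\kappa_k$. For a global minimizer, Lemmas 6(ii) and 7(iii) give $\kappa\ge\hat\kappa_k$.

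For sufficiency, Lemma 6(iv) reduces the task to finding suitable rules with $k$ nodes.

(i) Take $\omega=\gamma_k[\mu]$. Its errors $E_0,\dots,E_{2k-1}$ vanish, and $E_{2k}<0$ by (7). The order is $2k+1$.

(ii) The map from $k$ distinct nodes and $k$ positive weights to the moments of degrees $0,\dots,2k-1$ is a local diffeomorphism. Indeed, its Jacobian is a confluent Vandermonde matrix with rescaled columns. We can therefore perturb $\gamma_k[\mu]$ so that the last of these moments decreases slightly and the others stay fixed. This gives a local minimizer of order $2k$, with spread arbitrarily close to $\kappa_k$.

(iii) For $a\ge0$, let $\sigma_a=\hat\mu+a\delta_0$, where $\delta_0$ is the unit mass at zero. Take $\omega=u\,\gamma_k[\sigma_a]$. Since $u\sigma_a=\mu$, we have

$$
E_{-1}=a,\qquad E_0=\dots=E_{2k-2}=0,\qquad E_{2k-1}<0.
$$

So the order is $2k$. Using $\frac{u\zeta}{1+u\zeta}=1-\frac1{1+u\zeta}$ and (7), we also get

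$$
\Gamma(\zeta)=\int\frac{d(\sigma_a-\gamma_k[\sigma_a])}{1+u\zeta}>0\qquad\text{for }\zeta\ne0.
$$

By Lemma 6(iii), the point is a global minimizer. For $a=0$ the spread is $\hat\kappa_k$. For small $a>0$ the spread is arbitrarily close to $\hat\kappa_k$, and the orbit contains all global minimizers. ∎

We call a decay bound *sharp* if some instance in the class attains it, up to constants, on a nonempty open set of initial conditions.

**Corollary 8 (Exact worst-case rates).** *Consider the single-output class $\mathcal P(n,\kappa)$, with any $\alpha>0$. Put*

$$
k=\max\{j\le n:\kappa_j\le\kappa\},\qquad \hat k=\max\{j\le n:\hat\kappa_j\le\kappa\}.
$$

*(i) Along every trajectory, the cost approaches its limit at rate $O(t^{-(2k+1)/(2k-1)})$. This bound is sharp.*

*(ii) Along trajectories whose cost tends to $\min F$, the decay is exponential if $\hat k=1$. Otherwise the rate is $O(t^{-\hat k/(\hat k-1)})$, and this bound is sharp.*

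*(iii) Let $n\ge2$. Exponential decay holds along all trajectories converging to local minimizers if and only if $\kappa\le(\sqrt{70}+\sqrt{54})/4$. It holds along all trajectories converging to global minimizers if and only if $\kappa<3+\sqrt{10}$.*

*(iv) If $n$ is unrestricted, then as $\kappa\to\infty$ the exponents in (i) and (ii) are, respectively,*

$$
1+\frac{2+o(1)}{\sqrt{j_{1/3}\,j_{-1/3}\,\kappa}}\qquad\text{and}\qquad1+\frac{2+o(1)}{\sqrt{j_{-2/3}\,j_{-1/3}\,\kappa}},
$$

*where $j_a$ is the first positive zero of the Bessel function $J_a$.*

*Proof.* Statements (i)–(iii) combine Theorems 3 and 5. For the weight $u^a(1-u)^{-1/3}$, the extreme Gauss nodes satisfy $v_1\sim j_a^2/(4k^2)$ and $1-v_k\sim j_{-1/3}^2/(4k^2)$ [14, Theorem 8.1.2]. Their spread is therefore asymptotic to $4k^2/(j_aj_{-1/3})$. Taking $a=1/3$ and $a=-2/3$ gives (iv). ∎

**Remark 9.** At a global minimizer of order at least 4, neither the proximal PL condition nor the condition of [1, Theorem 1(iii)] holds on any neighborhood. Either one would force exponential decay along the slow trajectories from Step 4 of Theorem 3.

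## V. Applications and Examples

*Example #1: A scalar problem.* Take $n=h=1$, $X=1$, $Y=3$ and $\lambda=2$. The point $(1,1)$ is stationary, and its rule is $\gamma_1[\mu]$, with node $2/3$. On the invariant line $W_1=W_2=a$, near $a=1$, the dynamics read

$$
\dot a=-\alpha(a-1)^2(a+2).
$$

If $a(0)$ is slightly larger than 1, then $a-1\asymp t^{-1}$ and the cost gap is of order $t^{-3}$.

*Example #2: Slow convergence to the optimal value.* Take $\lambda=1$, any $h$, and data with

$$
X^\top X=\operatorname{diag}\bigl(\tfrac5{18},\,35\bigr),\qquad X^\top Y=(X^\top X+I)w,\qquad w=\tfrac1{25}\bigl(23,\,4\sqrt6\bigr)^\top.
$$

The root $\nu_\star=1$ gives a rule $\omega$ with nodes $18/23$ and $1/36$ and weights $529/625$ and $96/625$. Its moments of degrees 1 and 2 are $2/3$ and $14/27$, as for $\mu$, and $E_{-1}>0$. Hence $u^{-1}\omega=\gamma_2[\hat\mu+E_{-1}\delta_0]$.

By the proof of Theorem 5(iii), the optimal product $W_1W_2=w$ is unique, and all global minimizers have order 4. For almost every initial condition from which the cost tends to $\min F$, the gap is of order $t^{-2}$.

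*Example #3: Several outputs.* The condition number thresholds require $m=1$. Let $N=n=m=k\ge2$ and $h=\lambda=1$. Let $J$ be the shift with $Je_1=0$ and $Je_{i+1}=e_i$, and put $A=I+\epsilon J$ for small $\epsilon>0$. Define

$$
X=\bigl(A^\top(A+A^\top)A\bigr)^{1/2},\qquad B=\bigl(3(A^2+A^\top A+(A^\top)^2)\bigr)^{1/2},\qquad Y=X^{-1}B.
$$

Then $\operatorname{cond}(X)\to1$ as $\epsilon\to0$. Write nonzero factors as $W_1=\rho e^{\theta}u$ and $W_2=\rho e^{-\theta}v^\top$, with $\rho>0$ and unit vectors $u,v$. Direct expansion gives

$$
(I-\rho A)^\top(I+\rho A+\rho A^\top)(I-\rho A)=I-\tfrac13\rho^2B^2+\rho^3X^2,
$$

and therefore

$$
F-F(0)=2\rho(\cosh\theta-1)+\tfrac\rho6\|3v-\rho Bu\|^2+\tfrac\rho2\bigl\|(I+\rho A+\rho A^\top)^{1/2}(I-\rho A)u\bigr\|^2.
$$

Since $\|Be_1\|=3$, the point $(\rho,\theta,u,v)=(1,0,e_1,Be_1/3)$ is a global minimizer. Near it, $F$ is analytic and $\rho^2\|Bu\|^2=9+O(\|(I-\rho A)u\|)$. Thus

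$$
F-F(0)\asymp\theta^2+\bigl\|v-Bu/\|Bu\|\bigr\|^2+\|(I-\rho A)u\|^2.
$$

Put $\rho^{-1}=1+\epsilon s$, and let $u$ be proportional to $(a_1,\dots,a_k)$ with $a_1=1$. The last term is comparable to

$$
\sum_{i<k}(a_{i+1}-sa_i)^2+(sa_k)^2\asymp\sum_{i<k}(a_{i+1}-sa_i)^2+s^{2k}.
$$

So $F-F(0)\asymp s^{2k}+\|\xi\|^2$ in analytic local coordinates. The Morse lemma with parameter $s$ then gives the form (6), with $p=2k$ and $\varepsilon=1$.

The derivation of (9)–(11) and Steps 3 and 4 of Theorem 3 apply, with $\mathcal M$ an open set and $\pi$ the identity. Hence $F-\min F\asymp t^{-k/(k-1)}$ on a nonempty open set of initial conditions. In particular, two outputs allow polynomial convergence to the optimal value at condition numbers arbitrarily close to 1.

## VI. Discussion

The factorization question of [1] has a negative answer. For one output, Corollary 8 gives the best exponent that can replace exponential decay, as a function of the dimension and the condition number. This exponent does not depend on the hidden width or on the step parameter.

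We have not determined the worst case for several outputs. Example #3 shows that a bound on the condition number alone does not limit the order there. It would be interesting to know whether the condition number and the number of outputs together bound the Łojasiewicz exponent away from 1, independently of the number of features.

## Appendix

### A. Proof of Lemma 1

The optimality condition of the proximal map gives

$$
\varsigma:=\alpha^{-1}(x-z)-\nabla f(x)\in\partial g(z).
$$

Thus $g(x)-g(z)\ge\langle\varsigma,x-z\rangle$, which says that $\Delta\ge\alpha^{-1}\|x-z\|^2$.

The function $t\mapsto F(x(t))$ is locally Lipschitz. By convexity, the directional derivative of $g$ at $x$ along $z-x$ is at most $g(z)-g(x)$. This proves (3). The vector field is locally Lipschitz and $F$ is coercive, so trajectories are bounded and exist for all $t\ge0$.

On bounded sets, $F(x)-F(z)=\Delta+O(\|x-z\|^2)$. Also, $\nabla f(z)+\varsigma\in\partial F(z)$ has norm $O(\|x-z\|)$. This proves (4). ∎

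### B. Proof of Lemma 2

Put $w=W_1W_2$ and $G=b-Dw$. Stationarity means

$$
GW_2^\top\in\lambda\,\partial\|W_1\|_*,\qquad W_1^\top G\in\lambda\,\partial\|W_2\|.
$$

The origin satisfies these conditions. If one factor vanishes, they force the other to vanish. So suppose that both are nonzero, and write $W_2=\rho q$ with $\rho>0$ and $\|q\|=1$.

Let $W_1=U\Sigma Q^\top$ be a compact singular value decomposition. The subgradients of $\|W_1\|_*$ have the form $UQ^\top+Z$, with $U^\top Z=0$ and $ZQ=0$. Since $GW_2^\top$ has rank at most one, $W_1$ has rank one and $Z=0$. Hence $W_1=wq^\top/\rho$ and $\rho G=\lambda w/\|w\|$. The second condition becomes $\|w\|=\rho^2$. Together, these say that $(D+\nu_\star I)w=b$ with $\nu_\star=\lambda\|w\|^{-3/2}$, so $\chi(\nu_\star)=0$. The converse follows by substitution.

Near $x^\star$, parametrize $\mathcal M$ by $W_1=wq^\top/\rho$ and $W_2=\rho q+\eta$. Here $\|q\|=1$, and $\eta\perp q$ is expressed in a smooth orthonormal frame of $q^\perp$. Then

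$$
F=\tfrac12\|Y-Xw\|^2+\lambda\|w\|/\rho+\lambda\sqrt{\rho^2+\|\eta\|^2}.
$$

At $x^\star$, the Hessian in $(w,\eta)$ is block diagonal, with blocks $D+\nu_\star(I-ww^\top/\|w\|^2)$ and $(\lambda/\rho)I$. It is positive definite, because $w\in\operatorname{range}D$. The Morse lemma with parameter $\rho$ gives $F=\psi(\rho)+\|\xi\|^2$. Here $\psi$ is analytic, and $\xi=0$ corresponds to the partial minimizer $(w(\rho),0)$.

Put $\nu(\rho)=\lambda/(\rho\|w(\rho)\|)$. The equation for the partial minimizer gives $w(\rho)=(D+\nu I)^{-1}b$, and so $\rho=\lambda/(\nu r(\nu))$. The function $\nu r(\nu)$ has positive derivative, so $\nu'(\rho)<0$. Moreover,

$$
\psi'(\rho)=\lambda\bigl(1-r/\rho^2\bigr)=\lambda\bigl(1-\nu^2r(\nu)^3/\lambda^2\bigr). \tag{15}
$$

The right side is $-\chi(\nu)$ times a positive analytic function. Thus $d\psi/d\nu$ is $\chi(\nu)$ times a positive analytic function. A change of the variable $\rho$ now gives (6), with the stated sign.

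Finally, at a point $x=(w(\rho)q^\top/\rho,\rho q)$ with $\xi=0$, direct substitution gives $(0,\psi'(\rho)q)\in\partial F(x)$. For any $\varsigma\in\partial g(x)$ we have $x=\operatorname{prox}_{\alpha g}(x+\alpha\varsigma)$. Nonexpansiveness of the proximal map therefore yields

$$
\|z(x)-x\|\le\alpha|\psi'(\rho)|=O(|s|^{p-1})\qquad\text{on }\{\xi=0\}. \tag{16}
$$

∎
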